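# When Loss Minimisation Quantifies Epistemic Uncertainty, and at What Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order learners predict distributions over class probabilities in order to express how much they do not know. The losses proposed for training them are known to fail at this task, which has cast doubt on loss minimisation as such. We determine what it can achieve when the loss and the hypothesis space are arbitrary. For smooth parametric models, the answer depends on the number $r$ of testable restrictions that the model places on the data. If $r=0$, as in coin tossing, no stable loss minimiser gives intervals that both cover the true probability and shrink at the rate $N^{-1/2}$. If $0<r<\infty$, asymptotically exact calibration is possible, and the smallest attainable width is that of Student's interval with $r$ degrees of freedom. For continuously distributed instances, where $r=\infty$, a loss minimiser can agree asymptotically with the Bayesian posterior. The positive results use the ordinary averaged cross-entropy, without regularisation, repeated labels or knowledge of the sample size $N$.

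## 1 Introduction

A prediction can be uncertain because the outcome is random, or because the learner has seen too little data. These two kinds of uncertainty are called *aleatoric* and *epistemic* (Hüllermeier and Waegeman, 2021). The first can be learned by minimising a proper scoring rule. Evidential deep learning aims to learn the second in the same way: the model outputs a distribution over class probabilities and is trained by minimising a fixed loss on labelled examples (Sensoy et al., 2018; Malinin and Gales, 2018).

Bengs et al. (2022) argued, in the setting of coin tossing, that the losses used for this purpose report either no uncertainty or an uncertainty that never vanishes. They asked whether other losses could do better. Later work extended the criticism to second-order scoring rules (Bengs et al., 2023), showed that existing objectives miss a frequentist reference distribution (Jürgens et al., 2024), and identified the fixed targets that these objectives fit instead (Shen et al., 2024). The approach is now commonly regarded as unsuitable (see Hoarau, 2026).

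The known remedies add information from outside the loss. They insert the sample size into the prediction (Charpentier et al., 2020; Carlotti et al., 2026), distil a separately trained bootstrap ensemble (Shen et al., 2024), or collect several labels per instance (Johnson et al., 2024; Ahdritz et al., 2025).

In this paper, we ask whether any loss minimiser can report the right *amount* of uncertainty. Its intervals should cover the true class probability at the nominal level, and they should be as short as possible. Let $r$ be the codimension of the statistical model in the set of all distributions. Under mild stability conditions, the answer is as follows.

| Model | Best possible result of loss minimisation |
|---|---|
| $r=0$ | No valid intervals of length $O(N^{-1/2})$ |
| $0<r<\infty$ | Calibration, with exactly the width of Student's $t_r$ interval |
| Continuous instances ($r=\infty$) | Asymptotic agreement with the Bayesian posterior |

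The lower bounds range over all losses and hypothesis spaces. They are attained by a loss that provably fails for coin tossing. Thus, coin tossing is an exceptional case: no choice of loss repairs it, while in every restricted model a known loss is already optimal.

We explain the two constructions in Section 3, state the results in Section 4, and illustrate them in Section 5. The proofs are in the appendix.

## 2 Setting and Notation

Let $\mathcal X$ be a standard Borel instance space, $\mathcal Y=\{y_1,\dots,y_K\}$ with $K\ge2$, and $\mathcal Z=\mathcal X\times\mathcal Y$. The training examples $z^{(n)}=(x^{(n)},y^{(n)})$, $n=1,\dots,N$, are i.i.d., and $\hat P_N$ is their empirical distribution. We write $\Delta_K$ for the distributions $\theta$ on $\mathcal Y$ and $\Delta_K^{(2)}$ for the distributions on $\Delta_K$. Appendix A lists the main symbols.

### 2.1 Level-1 and Level-2 Learners

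In the terminology of Bengs et al. (2022), a level-1 hypothesis is a map $h:\mathcal X\to\Delta_K$, and a level-2 hypothesis is a map $H:\mathcal X\to\Delta_K^{(2)}$. A *loss minimiser* returns

$$\hat H\in\operatorname*{argmin}_{H\in\mathcal H_2}\ \frac1N\sum_{n=1}^N L_2\big(H(x^{(n)}),y^{(n)}\big),$$

where the loss $L_2$, the hypothesis space $\mathcal H_2$ and the rule for breaking ties do not depend on $N$. Our lower bounds use only that $\hat H$ is a function of $\hat P_N$. Hence they also cover fixed regularisers and auxiliary per-example losses.

Our constructions use the *averaged loss*

$$L_2(Q,y)=\mathbb E_{\theta\sim Q}\,L_1(\theta,y).\tag{1}$$

For $L_1(\theta,y)=-\log\theta(y)$, this is the averaged cross-entropy.

Fix a query instance $x_0$. We write $Q^{(N)}$ for the law of $\theta(y_1)$ under $\theta\sim\hat H(x_0)$, and $q_N(u)$ for its $u$-quantile.

### 2.2 Statistical Models

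The possible ground truths form a family $(P_\beta)_{\beta\in B}$, where $B\subset\mathbb R^d$ is a closed ball and the true $\beta$ is an interior point. Each $P_\beta$ has a density $p_\beta$ with respect to the product of a probability measure $\mu$ on $\mathcal X$ and counting measure on $\mathcal Y$. If $\mu$ has finite support, we take $\mathcal X$ to be that support.

We assume that $\log p_\beta(z)$ is smooth in $\beta$ on a neighbourhood of $B$, and that it and each of its derivatives are bounded uniformly in $(\beta,z)$. We also assume that $\beta\mapsto P_\beta$ is injective, and that the Fisher information $F_\beta=\mathbb E_\beta[\dot\ell_\beta\dot\ell_\beta^\top]$ is invertible, where $\dot\ell_\beta=\nabla\log p_\beta$.

Let $h_\beta(x)\propto p_\beta(x,\cdot)$ be the conditional label distribution. The quantity of interest and its efficient variance are

$$\psi(\beta)=h_\beta(x_0)(y_1),\qquad \sigma_\beta^2=\nabla\psi(\beta)^\top F_\beta^{-1}\nabla\psi(\beta),$$

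and we assume $\sigma_\beta>0$. The *codimension* of the model is

$$r=|\mathcal Z|-1-d\ \in\{0,1,\dots,\infty\}.$$

### 2.3 Special Scenarios

- *Saturated models* have $r=0$. Examples are coin tossing, where $\mathcal X=\{x_0\}$ and the class probabilities are free, and any unrestricted model on a finite instance space.
- *Restricted models* on a finite instance space have $0<r<\infty$.
- *Continuous instances* means that $p_\beta(x,y)=h_\beta(x)(y)$ and that the instance distribution $\mu$ has no atoms. Here $r=\infty$.

## 3 Learning Uncertainty without the Sample Size

Repeating every training example $m$ times leaves the empirical risk unchanged. A loss minimiser is therefore in the position of a statistician who is shown relative frequencies but is not told $N$. In a saturated model, the observed frequencies could themselves be the ground truth. If $r\ge1$, however, the empirical distribution misses the model, and the size of the miss carries information about $N$. We use this in two ways.

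### 3.1 Decoy Parameters

Let $1\le s\le r$ be an integer. Choose functions $g_\beta=(g_{\beta,1},\dots,g_{\beta,s})$ that are orthonormal in $L^2(P_\beta)$ and orthogonal to the constants and to $\dot\ell_\beta$. Enlarge the model to

$$p_{\beta,\gamma}=p_\beta\,(1+\gamma^\top g_\beta).\tag{2}$$

The true value of the *decoy* $\gamma$ is known to be zero. Its fitted value is thus an estimation error that the learner can observe. The learner uses it to scale the error that it cannot observe, by predicting the law of $h_{\beta'}(x)$ for

$$\beta'=\Pi_B\big(\beta+\|\gamma\|\,F_\beta^{-1/2}Z/\chi_s\big).\tag{3}$$

Here $Z\sim\mathcal N(0,\mathrm{Id}_d)$, $\chi_s^2$ is an independent chi-squared variable with $s$ degrees of freedom, and $\Pi_B$ is the projection onto $B$.

Scaling error bars by lack of fit is an old idea. It underlies the heterogeneity factor of Finney (1971) and the dispersion estimate of Wedderburn (1974), and it is related to self-normalisation (Shao, 2010). We shall see that it can be realised with the loss (1), and that no stable loss minimiser improves on it.

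### 3.2 Averaging Level-1 Losses over Gated Ensembles

A *gate* consists of a probability space $(\Omega,\nu)$ and weights $w(x,\omega)\ge0$ with $\int w(x,\omega)\,\nu(d\omega)=1$ for every $x$. It is fixed before training. Given a level-1 hypothesis space $\mathcal H_1$, let $\mathcal H_2$ consist of all mixtures

$$H(x)=\int\delta_{h_\omega(x)}\,w(x,\omega)\,\nu(d\omega),\tag{4}$$

where $(h_\omega)$ is a measurable family of experts in $\mathcal H_1$. For $L_1\ge0$, the empirical risk under (1) equals

$$\int\frac1N\sum_{n=1}^N w(x^{(n)},\omega)\,L_1\big(h_\omega(x^{(n)}),y^{(n)}\big)\,\nu(d\omega).\tag{5}$$

It is minimised by letting every expert minimise its own weighted level-1 risk. We assume that these level-1 minimisers exist and are selected by one measurable rule from the weighted empirical distribution, with a default value if all weights vanish. We use three gates.

- *Exponential gate.* The coordinates of $\omega=(\omega_x)_{x\in\mathcal X}$ are independent standard exponentials, and $w(x,\omega)=\omega_x$.
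- *Thinning gate.* The coordinates are independent and uniform on $\{1,\dots,k\}$, and $w(x,\omega)=k\,\mathbf 1\{\omega_x=1\}$.
- *Finite gate.* The measure $\nu$ is uniform on $J$ experts, and $\mathcal X$ is split into finitely many cells. On each cell, $w(x,\cdot)/J$ is a fixed vector, drawn once and independently from the uniform distribution on $\Delta_J$.

Training experts on reweighted data is familiar from the bootstrap (Rubin, 1981; Newton and Raftery, 1994; Lyddon et al., 2019), from subsampling (Politis and Romano, 1994) and from masked ensembles (Osband et al., 2016). Equation (5) shows that one level-2 minimisation over a fixed hypothesis space carries it out.

### 3.3 Discussion

Bengs et al. (2022) use Jensen's inequality to show that, for convex $L_1$, the loss (1) prefers the Dirac measure at the mean of $Q$ to $Q$ itself. This argument requires the resulting Dirac predictor to belong to $\mathcal H_2$. In (4) it generally does not, because the mean of $H(x)$ varies with the gate. For coin tossing, each expert gives all examples the same weight, and the collapse reappears.

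Nor is there a conflict with negative results about the true risk. With a correct level-1 model and a strictly proper $L_1$, the true risk minimiser in (4) is a Dirac predictor, as it should be. Uncertainty appears in the empirical minimiser because different experts fit different sampling noise.

A related role of saturation was noticed by Frongillo et al. (2015). They show that a single categorical observation cannot elicit the pseudo-sample size of a Dirichlet belief, although a single observation suffices for several other conjugate families.

## 4 Formal Results

Bengs et al. (2022) require uncertainty to decrease and to vanish in the limit. We use requirements that fix its size. Let $\alpha\in(0,1)$, and let $I_N$ be a closed interval for $\psi$ that is read off from the learner's prediction. Examples are the central interval $[q_N(\alpha/2),q_N(1-\alpha/2)]$, a mean plus or minus a multiple of the standard deviation, and the range of a credal set.

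**Definition 1.** The following conditions refer to $N\to\infty$ under $P_\beta$, for every interior $\beta$.

- **(F1)** The interval is *valid* if $\liminf_N P_\beta(\psi(\beta)\in I_N)\ge1-\alpha$.
- **(F2)** The learner is *calibrated* if $P_\beta(\psi(\beta)\le q_N(u))\to u$ for all $u\in(0,1)$.
- **(F3)** The learner *matches the posterior* if $\mathrm{KS}\big(Q^{(N)},\mathcal N(\psi(\hat\beta_N),\sigma_\beta^2/N)\big)\to0$ in probability. Here $\mathrm{KS}$ is the Kolmogorov distance and $\hat\beta_N$ is the maximum likelihood estimator.

For a probability density $\pi$ on $B$, the *width* of the interval is

$$W_\pi=\lim_{C\to\infty}\limsup_{N\to\infty}\int\mathbb E_\beta\min\{C,\rho_N\}\,\pi(\beta)\,d\beta,\qquad\rho_N=\frac{\sqrt N\,|I_N|}{2\sigma_\beta}.$$

The normal law in (F3) is the Bernstein–von Mises approximation to the posterior under any continuous positive prior. Condition (F3) implies (F2), which implies (F1) for the central interval. The truncation at $C$ ensures that the width is not driven by events of vanishing probability.

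A completely irregular function of $\hat P_N$ could extract information about $N$ from the denominators of the frequencies. We exclude this by asking that a single example should not matter. For intervals with midpoints $c,c'$ and half-lengths $l,l'$, put

$$\operatorname{dist}(I,I')=|\arctan c-\arctan c'|+|\arctan l-\arctan l'|.$$

**Definition 2.** The following conditions again refer to every interior $\beta$.

- A learner is *stable* if $\operatorname{dist}\big(\sqrt N(I_N-\psi(\beta)),\sqrt N(I'_N-\psi(\beta))\big)\to0$ in probability, where $I'_N$ is obtained after redrawing one example.
- A learner is *regular with $D$ parameters* if two conditions hold. First, its fitted parameters $\hat\phi_N\in\mathbb R^D$ satisfy
$$\hat\phi_N=\phi_\beta+\frac1N\sum_{n=1}^N\xi_\beta(z^{(n)})+o_P(N^{-1/2}),$$
where $\xi_\beta$ is centred and square integrable, and $\mathbb E_\beta[\xi_\beta\dot\ell_\beta^\top]$ has rank $d$. Second, up to $o_P(N^{-1/2})$, the midpoint and half-length of $I_N$ are Lipschitz functions of $\hat\phi_N$ that do not depend on $N$.

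Stability holds whenever one example moves the endpoints by $o_P(N^{-1/2})$, so regular learners are stable. The expansion in the second part is the usual one for smooth empirical risk minimisers. Its rank condition says that the fitted parameters respond to every direction in which the truth can move.

On finite instance spaces, stability is automatic for learners given by formulas.

**Proposition 1.** *Let $\mathcal X$ be finite. If the endpoints of $I_N$ are fixed functions of $\hat P_N$ that are definable in an o-minimal structure, then the learner is stable.*

There is an o-minimal structure containing arithmetic, $\exp$ and the gamma function on $(0,\infty)$ (van den Dries and Speissegger, 2000). Definability is preserved by composition, differentiation and minimisation over finitely many variables. The proposition therefore covers all finite networks, losses and interval formulas built from ReLU, softmax, logarithm, gamma and digamma functions, with definable tie-breaking. Neither convexity nor smoothness is needed.

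**Arbitrary Losses.** Let $t_{s,u}$ be the $u$-quantile of Student's distribution with $s$ degrees of freedom, and let $\Phi$ be the standard normal distribution function. Define

$$c_s=t_{s,1-\alpha/2}\ \mathbb E\sqrt{\chi_s^2/s}\quad(1\le s<\infty),\qquad c_0=\infty,\qquad c_\infty=\Phi^{-1}(1-\alpha/2).$$

The first theorem limits what any loss can achieve (see Appendix C for the proof).

**Theorem 1.** *Let $\pi$ be any probability density on $B$. Consider one of the following cases.*

*(a) $\mathcal X$ is finite, the learner is a stable loss minimiser, and $s=r$.*

*(b) $\mathcal X$ is arbitrary, the learner is regular with $D$ parameters, and $s=D-d$.*

*If the interval is valid, then $W_\pi\ge c_s$. If $s=0$, then, whether or not it is valid,*

$$\liminf_{N\to\infty}\int P_\beta\big(\psi(\beta)\in I_N,\ \rho_N\le C\big)\,\pi(\beta)\,d\beta=0\qquad\text{for every }C<\infty.\tag{6}$$

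**Averaged Losses.** The next theorem, proved in Appendix D, shows that this bound is exact.

**Theorem 2.** *For every integer $s$ with $1\le s\le r$, there is a hypothesis space $\mathcal H_2$ on which the minimiser of the averaged cross-entropy is calibrated. For every $\alpha$, this learner with its central interval is regular with $d+s$ parameters, and $W_\pi=c_s$ for every $\pi$. The space $\mathcal H_2$ does not depend on $N$, $\alpha$ or the query.*

Consequently, if $\min\{r,D-d\}\ge1$, the smallest width among all valid regular loss minimisers with $D$ parameters is

$$\min W_\pi=c_{\min\{r,\,D-d\}}.\tag{7}$$

If $\min\{r,D-d\}=0$, no finite width is possible.

For continuous instances, gated ensembles remove the remaining gap to the posterior (Appendix E). They need no knowledge of the instance distribution.

**Theorem 3.** *Suppose that the instance distribution has no atoms, and minimise the averaged loss over (4). Parts (a) and (b) hold for every $\mathcal H_1$, every $L_1\ge0$, every conditional label distribution and every $N$.*

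*(a) For the exponential gate, $\hat H(x_0)$ is almost surely the Bayesian bootstrap posterior. That is, it is the law of $h(x_0)$ when $h$ minimises the level-1 risk with $\operatorname{Dir}(1,\dots,1)$ weights on the examples.*

*(b) For the thinning gate, $\mathbb E\,\mathrm{KS}(Q^{(N)},Q_{\rm ref})\le4/\sqrt k$. Here $Q_{\rm ref}$ is the law of the level-1 prediction $h(x_0)(y_1)$ after training on $\operatorname{Bin}(N,1/k)$ fresh examples.*

*(c) Consider a model with continuous instances, $\mathcal H_1=\{h_\beta:\beta\in B\}$ and the cross-entropy. For the exponential gate, the learner matches the posterior. Moreover, for each interior $\beta$ and each $\varepsilon>0$, there is $\delta>0$ such that the finite gate satisfies*

$$\mathbb E\,\mathrm{KS}\big(Q^{(N)},\mathcal N(\psi(\hat\beta_N),\sigma_\beta^2/N)\big)\le\varepsilon$$

*whenever $1/N$, $1/J$ and $\sum_{\text{cells }c}\mu(c)^2$ are at most $\delta$. The expectation includes the initial draw of the gate.*

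In part (b), $Q_{\rm ref}$ is the reference distribution of Jürgens et al. (2024) for a thinned sample, and $\mathcal H_1$ may be any class of neural networks. Part (c) shows that one finite architecture achieves a prescribed accuracy for all large $N$.

**Corollary 1.** *For continuous instances, some loss minimiser matches the posterior. For finite $\mathcal X$, no loss minimiser does, whether stable or not.*

*Proof.* The first claim is Theorem 3(c). For the second, (F3) makes the central interval equal to $\psi(\hat\beta_N)\pm c_\infty\sigma_\beta/\sqrt N+o_P(N^{-1/2})$. This interval is stable and valid, and its width is $c_\infty$. But $c_r>c_\infty$, which contradicts Theorem 1(a). Indeed, for $r\ge1$, strict concavity of $\Phi$ on $[0,\infty)$ gives $1-\alpha/2=\mathbb E\,\Phi\big(t_{r,1-\alpha/2}\sqrt{\chi_r^2/r}\big)<\Phi(c_r)$. ∎

**Losses That Depend on the Sample Size.** Bengs et al. (2022) mention the possibility of letting a regularisation weight decrease with $N$. Suppose that $\mathcal H_2$ contains all maps $\mathcal X\to\Delta_K^{(2)}$, which is the usual idealisation of a large network. The risk then separates over the instances. Even for an $N$-dependent loss, the prediction at $x_0$ is determined by $N$ and the relative label frequencies at $x_0$. This information is not enough (Appendix F).

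**Theorem 4.** *Let $2\le|\mathcal X|<\infty$, and let $I_N$ be any function of $N$ and the relative label frequencies at $x_0$. Suppose that it is stable and valid under every strictly positive distribution on $\mathcal Z$. Then, for Lebesgue-almost every such distribution, $\sqrt N|I_N|$ is not bounded in probability.*

**Discussion.** By (7), a regular loss minimiser needs two things: restrictions that the data can violate, and spare parameters that register the violation. The family $(P_\beta)$ in Theorem 1 need not be the learner's own hypothesis space. The case $D=d$ therefore applies to a regular network of fixed size whenever the truth can move its fitted parameters in all directions, on any instance space.

Our calibration results are asymptotic and assume a correct model. Some assumption of this kind is unavoidable for every learner (Barber, 2020). The hypothesis space of Theorem 2 is designed to attain the bound, and contains a vanishing mixture component whose only purpose is to put (2) into the form (1). The gated ensembles need no such device.

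## 5 Examples

For $\alpha=0.05$, the optimal widths are as follows.

| $s$ | 0 | 1 | 2 | 5 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $c_s$ | $\infty$ | 10.14 | 3.81 | 2.45 | 2.17 | 2.06 | 1.96 |

Consider binary logistic regression with an intercept and one feature. Suppose that the feature takes $n\ge2$ values with unknown probabilities. Then $d=n+1$ and $r=n-2$.

With two feature values, every stable loss minimiser fails. With three, calibration is possible, but the intervals must be about five times as long as the Bayesian ones. With 22 values, the unavoidable excess is about five per cent. In general, $c_s/c_\infty=1+c_\infty^2/(4s)+O(s^{-2})$.

## 6 Conclusion

We have determined when loss minimisation yields calibrated epistemic uncertainty in smooth parametric models, and how much efficiency it loses. The failure observed for coin tossing extends to all stable loss minimisers in saturated models. In every other model, the averaged cross-entropy is calibrated on a suitable hypothesis space, and attains the optimal width for a given number of parameters. These results suggest that the design of the level-2 hypothesis space deserves the attention that has so far gone to the loss. Models whose dimension grows with $N$, where bias contributes to epistemic uncertainty, remain to be analysed.

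## A List of Symbols

| Symbol | Meaning |
|---|---|
| $d$, $r$ | dimension and codimension of the model |
| $D$ | number of parameters of the learner |
| $F_\beta$, $\dot\ell_\beta$ | Fisher information and score |
| $\psi(\beta)$, $\sigma_\beta^2$ | true class probability at $x_0$ and its efficient variance |
| $I_N$, $\rho_N$, $W_\pi$ | reported interval, normalised half-length, width |
| $\kappa(t)$ | $2\Phi(t)-1$ |
| $S$ | $\sqrt{\chi_s^2/s}$ |

For maximum likelihood asymptotics, contiguity, Le Cam's third lemma and the Bernstein–von Mises theorem, we refer to van der Vaart (1998, Chapters 5–7 and 10). The assumptions of Section 2.2 imply their regularity conditions.

## B Stability on Finite Instance Spaces

Let $\mathcal Z$ be finite, let $P$ be a strictly positive distribution on it, and let $\mathbf n=N\hat P_N$ be the vector of counts.

*Proof of Proposition 1.* We use the monotonicity and uniform finiteness theorems (van den Dries, 1998, Chapter 3). For a definable function, they give a number $k$ such that every segment in its domain splits into at most $k$ points and intervals on which the function is monotone. Hence each of the two arctangent coordinates in the definition of stability has variation $O(k)$ along every segment, uniformly in $N$.

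Suppose that redrawing changes an example from $z$ to $z'\ne z$. Among the other $N-1$ examples, condition on the counts of all symbols except $z$ and $z'$. The count of $z$ is then binomial. With probability tending to one, its largest point probability is $O(N^{-1/2})$.

As this count varies, the changes in an arctangent coordinate caused by redrawing are its consecutive increments along one segment. Their absolute values sum to $O(k)$. The conditional expected absolute change is therefore $O(kN^{-1/2})$. ∎

We shall use the multinomial local limit theorem in the following form. Drop the last coordinate of every vector, and let $\zeta$ be independent and uniform on $[0,1)^{|\mathcal Z|-1}$. If the data are drawn from $P^{[N]}\to P$, then

$$N^{-1/2}\big(\mathbf n+\zeta-NP^{[N]}\big)\longrightarrow\mathcal N(0,V)\quad\text{in total variation},\tag{8}$$

where $V=\operatorname{diag}(P)-PP^\top$. Stirling's formula gives pointwise convergence of the densities, and Scheffé's lemma gives (8).

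**Lemma 1.** *Let a stable learner be a function of the counts. Change a bounded number of examples in any data-dependent way. Then the distance in the definition of stability still tends to zero in probability.*

*Proof.* Only finitely many changes of $\mathbf n$ are possible, so it suffices to treat a fixed one. Given $\mathbf n$, redrawing moves one count from $z$ to $z'$ with probability $(\mathbf n_z/N)P(z')$. This is bounded away from zero with probability tending to one, so the claim holds for each such elementary move. By (8), a fixed shift of $\mathbf n$ changes its law by $o(1)$ in total variation. We can therefore compose elementary moves and apply the triangle inequality. ∎

## C Proof of Theorem 1

We pass to a Gaussian experiment in which the sample size is unknown. We then average over location and scale, in the manner of the Hunt–Stein argument (see Kiefer, 1957).

### C.1 Reduction to a Gaussian Experiment

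**Lemma 2.** *In both cases of Theorem 1, and for every interior $\beta$, there are*

- *a matrix $A\in\mathbb R^{(d+s)\times d}$ of rank $d$,*
- *a covariance matrix $V\succeq AF_\beta^{-1}A^\top$, and*
- *measurable interval-valued maps $\Gamma_1,\Gamma_2,\dots$ on $\mathbb R^{d+s}$*

*with the following property. Fix $m\in\mathbb N$ and $a\in\mathbb R^d$, and draw $N=mM$ examples from $P_{\beta+a/\sqrt M}$. They can be coupled with $U\sim\mathcal N(Aa,V/m)$ so that, as $M\to\infty$,*

$$\operatorname{dist}\Big(\frac{\sqrt M\,(I_N-\psi(\beta))}{\sigma_\beta},\ \Gamma_M(U)\Big)\to0\quad\text{in probability}.\tag{9}$$

The essential point is that $\Gamma_M$ does not depend on $m$.

*Proof.* In case (a), let $\xi$ be the centred vector of indicators of the first $|\mathcal Z|-1=d+r$ symbols. In case (b), let $\xi=\xi_\beta$. Put $A=\mathbb E_\beta[\xi\dot\ell_\beta^\top]$ and $V=\mathbb E_\beta[\xi\xi^\top]$. In case (a), $A$ has rank $d$ because the scores are linearly independent linear functions of $\xi$. The matrix inequality follows by taking a Schur complement in the covariance matrix of $(\xi,\dot\ell_\beta)$. By contiguity, convergence in probability under $P_\beta$ carries over to the local alternatives.

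*Case (a).* Write $I_N=I(\hat P_N)$. Let $\lfloor\cdot\rfloor_M$ round the first $d+r$ probabilities down to multiples of $1/M$, with the last one taking the remainder. Passing from $\hat P_N$ to $\lfloor\hat P_N\rfloor_M$ amounts to changing at most $m(d+r)$ examples. By Lemma 1, we may replace $I_N$ in (9) by $I(\lfloor\hat P_N\rfloor_M)$.

Since $N=mM$, we have $\lfloor\hat P_N\rfloor_M=\lfloor\hat P_N+\zeta/N\rfloor_M$. By (8), the vector $\sqrt M(\hat P_N+\zeta/N-P_\beta)$ can be coupled to equal $U$ with probability tending to one. Thus (9) holds with

$$\Gamma_M(u)=\sqrt M\,\big(I(\lfloor P_\beta+u/\sqrt M\rfloor_M)-\psi(\beta)\big)/\sigma_\beta,$$

defined arbitrarily where the argument is not a probability vector.

*Case (b).* By Le Cam's third lemma, $\sqrt M(\hat\phi_N-\phi_\beta)$ converges in law to $\mathcal N(Aa,V/m)$. It can therefore be coupled to within $o_P(1)$ of $U$. Let $I(\phi)$ be the Lipschitz interval map, extended to $\mathbb R^D$, and put

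$$\Gamma_M(u)=\sqrt M\,\big(I(\phi_\beta+u/\sqrt M)-\psi(\beta)\big)/\sigma_\beta.$$

These maps are Lipschitz uniformly in $M$, which gives (9). ∎

### C.2 Averaging over Location

Let $\Lambda_0,\Lambda_1:[0,\infty]\to[0,\infty)$ be 1-Lipschitz and constant on $[C,\infty]$. Assume that $\Lambda_0$ is non-decreasing and $\Lambda_1$ is non-increasing. Define

$$R_N(\beta)=\mathbb E_\beta\big[\Lambda_0(\rho_N)-\Lambda_1(\rho_N)\mathbf 1\{\psi(\beta)\in I_N\}\big],\qquad f=\Lambda_0-\Lambda_1\kappa.$$

**Lemma 3.** *For every probability vector $(v_m)_{m\le\bar m}$,*

$$\limsup_{N\to\infty}\int R_N\,\pi\ \ge\ b:=\inf_{l}\sum_m v_m\,\mathbb E f\big(\sqrt m\;l(Z/\sqrt m)\big).$$

*Here $Z\sim\mathcal N(0,\mathrm{Id}_s)$, and $l$ ranges over measurable maps $\mathbb R^s\to[0,\infty]$. For $s=0$, these are constants.*

*Proof. Step 1: Passing to the Gaussian rule.* Fix $\beta$ and $\varepsilon>0$, and put $e=\nabla\psi(\beta)/\sigma_\beta$. Let $\Gamma_M^+$ be $\Gamma_M$ with its half-length increased by $\varepsilon$, or the whole line if the half-length of $\Gamma_M$ exceeds $C$. Write $l^+$ for the half-length of $\Gamma_M^+(U)$.

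In the coordinates of (9), the truth is $e^\top a+o(1)$, and $\rho_N$ is $\sqrt m(1+o(1))$ times the half-length. On bounded sets, $\operatorname{dist}$ is equivalent to the Euclidean distance. Hence the following two statements hold with probability tending to one:

- If $I_N$ covers the truth, then $e^\top a\in\Gamma_M^+(U)$.
- $\min\{C,\sqrt m\,l^+\}\le\min\{C,\rho_N\}+2\sqrt m\,\varepsilon$.

It follows that

$$R_{mM}\big(\beta+a/\sqrt M\big)\ge\mathbb E\big[\Lambda_0(\sqrt m\,l^+)-\Lambda_1(\sqrt m\,l^+)\mathbf 1\{e^\top a\in\Gamma_M^+(U)\}\big]-4\sqrt m\,\varepsilon-o(1).\tag{10}$$

*Step 2: A bound for all Gaussian rules.* Choose a left inverse $A^-$ of $A$, and an $s\times(d+s)$ matrix $A^\perp$ whose kernel is the range of $A$. The vectors $U_1=A^-U$ and $U_2=A^\perp U$ determine $U$. Subtracting the linear regression on $U_2$ replaces $A^-$ by another left inverse, so we may assume that they are independent. Then

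$$U_1=a+E/\sqrt m,\qquad U_2=\Sigma^{1/2}Z/\sqrt m,$$

where $E$ is a centred Gaussian vector independent of $Z$. Neither the matrix $\Sigma$ nor the law of $E$ depends on $(a,m)$. Also, $\operatorname{Cov}(E)\succeq F_\beta^{-1}$, so $\operatorname{Var}(e^\top E)\ge1$.

Let $a$ be uniform on $[-T,T]^d$. Compare the law of $(U_1,E,Z)$ with the law under which $U_1$ is uniform on this cube and independent of $(E,Z)$. Their total variation distance is at most $\mathbb E\|E\|_1/(2T)$.

Under the second law, given $(U_1,Z)$, the truth $e^\top U_1-e^\top E/\sqrt m$ is normal with variance at least $1/m$. It is therefore covered with probability at most $\kappa(\sqrt m\,l^+)$. Moreover, the law of $U_1$ does not depend on $m$, and given $U_1$, the half-length $l^+$ is a function of $Z/\sqrt m$ that does not depend on $m$. Thus the expectation in (10), averaged over $a$ and $m$, is at least $b-O(1/T)$, uniformly in $M$ and $\varepsilon$.

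Dominated convergence in $a$, followed by $\varepsilon\to0$, gives

$$\liminf_{T\to\infty}\liminf_{M\to\infty}\ \sum_m v_m\,\mathbb E_aR_{mM}\big(\beta+a/\sqrt M\big)\ge b.\tag{11}$$

*Step 3: Integrating over $\beta$.* Extend $R_N$ and $\pi$ by zero outside $B$. The functions $R_N$ are uniformly bounded, and translation is continuous in $L^1$. Hence

$$\int R_{mM}\big(\beta+a/\sqrt M\big)\pi(\beta)\,d\beta=\int R_{mM}\,\pi+o(1),$$

uniformly for $a$ in the cube. Integrating (11) and applying Fatou's lemma twice proves the claim. ∎

### C.3 Averaging over Scale

Take $v_m\propto1/m$ for $m\le\bar m$, and let $\bar m\to\infty$.

*The case $s\ge1$.* Draw $m$ from $(v_m)$ and put $Y=Z/\sqrt m$. Both $m$ and $\bar m/m$ tend to infinity in probability. Hence $\|Y\|\to0$ and $\bar m\|Y\|^2\to\infty$ in probability.

Given $Y$, the probability of $m\le\bar m$ is proportional to $m^{s/2-1}e^{-m\|Y\|^2/2}$. The conditional law of $m\|Y\|^2$ is thus a Riemann sum for the $\chi_s^2$ density, with mesh tending to zero and range tending to infinity. This density is integrable and piecewise monotone. The conditional law therefore converges to $\chi_s^2$ in Kolmogorov distance, in probability.

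The functions $x\mapsto f(t\sqrt{x/s})$, $t\in[0,\infty]$, have uniformly bounded variation. Their conditional expectations thus converge uniformly in $t$. Since $\sqrt m\,l(Y)=t\sqrt{m\|Y\|^2/s}$ for $t=\sqrt s\,l(Y)/\|Y\|$, Lemma 3 and bounded convergence yield

$$\limsup_N\int R_N\,\pi\ \ge\ \inf_{t\in[0,\infty]}\mathbb E f(tS).$$

Now choose $\Lambda_0(\rho)=\min\{C,\rho\}$ and $\Lambda_1\equiv\lambda$. By validity and Fatou's lemma,

$$\limsup_N\int\mathbb E_\beta\min\{C,\rho_N\}\,\pi\ \ge\ \lambda(1-\alpha)+\inf_{t\in[0,\infty]}\big\{\mathbb E\min\{C,tS\}-\lambda\,\mathbb E\kappa(tS)\big\}.$$

The functions in braces are continuous on the compact space $[0,\infty]$ and increase with $C$. Their minima therefore converge to the minimum of $t\,\mathbb ES-\lambda\,\mathbb E\kappa(tS)$.

Here $\mathbb E\kappa(tS)$ is the probability that a Student variable lies in $[-t,t]$, which is concave in $t$. Put $t_*=t_{s,1-\alpha/2}$ and $\lambda=\mathbb ES/(2\tau_s(t_*))$, where $\tau_s$ is the Student density. Then the minimum is attained at $t_*$ and equals $c_s-\lambda(1-\alpha)$. Hence $W_\pi\ge c_s$.

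*The case $s=0$.* Choose $\Lambda_0=0$ and $\Lambda_1(\rho)=(C-\rho)_+$. Since $\kappa(\rho)\le\rho$, we have $f(\rho)\ge-C\rho$ for $\rho\le C$, and $f(\rho)=0$ otherwise. For each constant $l\in(0,\infty)$,

$$\sum_{m\le\bar m}\frac{f(\sqrt m\,l)}m\ \ge\ -Cl\sum_{m\le C^2/l^2}m^{-1/2}\ \ge\ -2C^2.$$

For $l\in\{0,\infty\}$, the sum vanishes. Thus $b\ge-2C^2/\sum_{m\le\bar m}m^{-1}$, which tends to zero, and Lemma 3 gives $\limsup_N\int R_N\pi\ge0$.

Since $-R_N(\beta)\ge P_\beta(\psi(\beta)\in I_N,\ \rho_N\le C-1)$ and $C$ is arbitrary, this proves (6). For a valid interval, (6) implies $\limsup_N\int\mathbb E_\beta\min\{C,\rho_N\}\,\pi\ge C(1-\alpha)$, so $W_\pi=\infty$. ∎

## D Proof of Theorem 2

*Step 1: The decoys.* Choose a finite-dimensional subspace $\mathcal G$ of $L^2$, consisting of bounded functions, such that the map

$$\mathcal G\to\mathbb R^{1+d},\qquad g\mapsto\mathbb E_\beta\big[g\cdot(1,\dot\ell_\beta)\big]$$

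is onto for every $\beta\in B$. This is possible because the span of $1$ and the components of $\dot\ell_{\beta_0}$ works near $\beta_0$, and $B$ is compact. Since $s\le r$, we may enlarge $\mathcal G$ to have dimension at least $d+1+s$.

The kernels of these maps form a smooth vector bundle of rank at least $s$ over an open ball containing $B$. A vector bundle over a ball is trivial. Gram–Schmidt orthonormalisation in $L^2(P_\beta)$ thus gives functions $g_\beta$ as in Section 3.1, smooth in $\beta$ and with bounded derivatives on $B$.

Let $\phi=(\beta,\gamma)$ range over $\beta\in B$ and $\|\gamma\|\le\gamma_0$. For small $\gamma_0\le1/2$, formula (2) defines probability densities $p_\phi$ with uniformly bounded logarithms. At $(\beta,0)$, the score is $(\dot\ell_\beta,g_\beta)$ and the Fisher information is $\operatorname{diag}(F_\beta,\mathrm{Id}_s)$.

For small $\gamma_0$, the equality $p_\phi=p_{\beta^*}$ a.e. forces $\phi=(\beta^*,0)$. Otherwise, there would be counterexamples with $\gamma\to0$. By compactness and identifiability, $\phi$ and $(\beta^*,0)$ would converge to the same point along a subsequence. But the $C^1$ map $\phi\mapsto p_\phi\in L^2$ has an injective derivative at that point, so it is locally injective, a contradiction.

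Under $P_\beta$, the maximum likelihood estimator $\hat\phi=(\tilde\beta,\hat\gamma)$ in (2) is therefore consistent, and

$$\sqrt N\,(\tilde\beta-\beta,\ \hat\gamma)=\frac1{\sqrt N}\sum_{n=1}^N\big(F_\beta^{-1}\dot\ell_\beta,\ g_\beta\big)(z^{(n)})+o_P(1).\tag{12}$$

*Step 2: The hypothesis space.* Let $G_\phi(x)$ be the law of $h_{\beta'}(x)$, with $\beta'$ as in (3). Its averaged cross-entropy $L_2(G_\phi(x),y)$ is uniformly bounded. Put $\eta=\|\gamma\|$ if $\gamma\ne0$, and $\eta=\gamma_0$ otherwise. For a sufficiently large constant $C_0$, the numbers

$$b_k=\frac{C_0-\log p_\phi(x,y_k)-(1-\eta)L_2(G_\phi(x),y_k)}{\eta}$$

exceed $\log K$ for all $\phi$, $x$ and $k$.

Consider the vector $\theta_t=(e^{-b_1-t},e^{-b_2+t},e^{-b_3},\dots,e^{-b_K})$. The sum of its coordinates is strictly convex in $t$, is less than one at $t=0$, and tends to infinity as $t\to\pm\infty$. It equals one at exactly two points $t_-<0<t_+$. Let $G'_\phi(x)$ be the distribution on $\{\theta_{t_-},\theta_{t_+}\}\subset\Delta_K$ under which $t$ has mean zero. Then $L_2(G'_\phi(x),y_k)=b_k$.

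Define $\mathcal H_2=\{H_\phi\}$ by $H_\phi(x)=(1-\eta)G_\phi(x)+\eta\,G'_\phi(x)$. By construction,

$$L_2(H_\phi(x),y)=C_0-\log p_\phi(x,y).$$

The loss minimiser is therefore $H_{\hat\phi}$.

*Step 3: Calibration and width.* By (12), $\hat\gamma\ne0$ with probability tending to one, and $\hat\gamma=O_P(N^{-1/2})$. In particular, $\eta\to0$ in probability. The delta method applied to (3) gives, for each fixed $u$,

$$q_N(u)=\psi(\tilde\beta)+t_{s,u}\,\sigma_{\tilde\beta}\,\|\hat\gamma\|/\sqrt s+o_P(N^{-1/2}).$$

The main term is a Lipschitz function of $\hat\phi$. Together with (12), this proves regularity with $d+s$ parameters.

Also by (12), the pair $\big(\sqrt N(\psi(\beta)-\psi(\tilde\beta))/\sigma_\beta,\ \sqrt{N/s}\,\|\hat\gamma\|\big)$ converges in law to $(Z_0,S)$, with $Z_0$ standard normal and independent of $S$. Hence

$$P_\beta\big(\psi(\beta)\le q_N(u)\big)\to P(Z_0\le t_{s,u}S)=u.$$

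Finally, $\rho_N$ converges in law to $t_{s,1-\alpha/2}\,S$. Dominated and monotone convergence give $W_\pi=c_s$. ∎

## E Proof of Theorem 3

Almost surely, the instances $x_0,x^{(1)},\dots,x^{(N)}$ are distinct. For the exponential and thinning gates, (5) shows that the fitted expert $h_\omega$ depends only on the coordinates of $\omega$ at the training instances. These are independent of $\omega_{x_0}$. The factor $w(x_0,\omega)$ in (4) thus integrates to one, and $\hat H(x_0)$ is the law of $h_\omega(x_0)$ under i.i.d. weights on the examples.

*(a)* Normalised i.i.d. exponential weights have the law $\operatorname{Dir}(1,\dots,1)$.

*(b)* Assign the examples independently and uniformly to $k$ groups. Let $T_j$ be the level-1 prediction after training on group $j$. By symmetry, the distribution function of $Q^{(N)}$ is the average, over assignments, of $k^{-1}\sum_j\mathbf 1\{T_j\le t\}$. Its expectation over the data is the distribution function of $Q_{\rm ref}$.

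For a fixed assignment, the $T_j$ are independent. Let $\epsilon_j$ be independent random signs. Jensen's inequality, symmetrisation and Doob's $L^2$ inequality give

$$\mathbb E\,\mathrm{KS}(Q^{(N)},Q_{\rm ref})\le\frac2k\,\mathbb E\sup_t\Big|\sum_j\epsilon_j\mathbf 1\{T_j\le t\}\Big|\le\frac2k\,\mathbb E\max_{i\le k}\Big|\sum_{j\le i}\epsilon_j\Big|\le\frac4{\sqrt k}.$$

*(c)* Consider any sequence of finite gates and sample sizes along which $1/N$, $1/J$ and $\sum_c\mu(c)^2$ tend to zero. It suffices to prove convergence along each such sequence. We use the device of two replicates (Hoeffding, 1952).

Let $w_n$ and $w'_n$ be the weights of example $n$ for experts 1 and 2. All their moments are bounded uniformly in $J$, and each pair converges in law to two independent standard exponentials $(\mathsf e,\mathsf e')$. For a polynomial $g$ and a bounded function $\varphi$, we have

$$\frac1N\sum_n g(w_n,w'_n)\,\varphi(z^{(n)})\ \to\ \mathbb Eg(\mathsf e,\mathsf e')\ \mathbb E_\beta\varphi\quad\text{in probability}.\tag{13}$$

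Indeed, the conditional mean given the data converges by the law of large numbers. Weights in different cells are independent, so the expected conditional variance is $O(1/N+\sum_c\mu(c)^2)$.

The log-density and its Hessian are Lipschitz in the parameter, uniformly in $z$. By (13) and a finite net of $B$, their weighted averages converge uniformly on $B$. The parameters $\beta^{[j]}$ fitted by experts $j=1,2$ are therefore consistent.

Put $T_j=\sqrt N(\psi(\beta^{[j]})-\psi(\hat\beta_N))/\sigma_\beta$ and $\varphi=\nabla\psi(\beta)^\top F_\beta^{-1}\dot\ell_\beta/\sigma_\beta$. Since the conditional model is correct, the scores are independent and centred given the instances and the gate. The weighted score sums are thus $O_P(\sqrt N)$. A Taylor expansion of the weighted and unweighted score equations gives

$$(T_1,T_2)=\frac1{\sqrt N}\sum_n(w_n-1,\ w'_n-1)\,\varphi(z^{(n)})+o_P(1).$$

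We have $\mathbb E_\beta\varphi^2=1$. By (13), the conditional covariance matrix of the leading term tends to the identity, and Lyapunov's condition holds. Given the gate and the instances, the law of $(T_1,T_2)$ therefore converges in probability to $\mathcal N(0,\mathrm{Id}_2)$.

The standardised distribution function of $Q^{(N)}$ is $\hat G(t)=J^{-1}\sum_jw(x_0,j)\mathbf 1\{T_j\le t\}$. Exchangeability of the experts and uniform integrability of the weights give

$$\mathbb E\hat G(t)=\mathbb E\big[w(x_0,1)\mathbf 1\{T_1\le t\}\big]\to\Phi(t),$$

$$\mathbb E\hat G(t)^2=\mathbb E\big[w(x_0,1)w(x_0,2)\mathbf 1\{T_1\le t,\,T_2\le t\}\big]+O(1/J)\to\Phi(t)^2.$$

Hence $\hat G(t)\to\Phi(t)$ in probability for each $t$. Monotonicity and the continuity of $\Phi$ make this convergence uniform, and boundedness gives convergence of the expected Kolmogorov distance.

For the exponential gate, take $(w_n)$ and $(w'_n)$ to be two independent sequences of standard exponentials. The same argument applies, without the factors $w(x_0,\cdot)$ and the term $O(1/J)$. ∎

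## F Proof of Theorem 4

Let $\mathbf n\in\mathbb N_0^K$ be the label counts at $x_0$, and put $p=(P(x_0,y_k))_{k\le K}$. The law of $\mathbf n$ depends only on $p$, which ranges over the open set $\{p>0:\|p\|_1<1\}$. The target is $\psi=p_1/\|p\|_1$, with efficient variance $\sigma^2(p)=\psi(1-\psi)/\|p\|_1$.

Suppose that $\sqrt N|I_N|$ is bounded in probability on a set of positive measure. By Fubini's theorem, the corresponding set of vectors $p$ has positive measure. Fix $0<\varepsilon<(1-\alpha)/3$. Apply dominated convergence to the uniform distribution on this set, and approximate its density in $L^1$. This gives a continuous, compactly supported probability density $\pi$ and a constant $C$ such that

$$\limsup_N P_\pi\big(\sqrt N|I_N|>C\big)\le2\varepsilon.$$

Here $P_\pi$ is the joint law of $p\sim\pi$ and the data. For an integer $m$, let $\pi_m$ be the density of $p/m$.

By the Dirichlet integral, the probability of a count vector $\mathbf n$ under $P_\pi$ is

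$$\frac{N!}{(N+K)!}\ \mathbb E\,\pi(\tilde p),$$

where $\tilde p$ consists of the first $K$ coordinates of a $\operatorname{Dir}(\mathbf n+\mathbf 1,\,N-\|\mathbf n\|_1+1)$ vector. Thus $N^K$ times the probability of $\lfloor Np\rfloor$ tends to $\pi(p)$ for each $p$. By Scheffé's lemma, $\mathbf n$ is within $o(1)$ in total variation of $\lfloor Np\rfloor$ with $p\sim\pi$.

The same holds for $\pi_m$. Since $\lfloor\lfloor Np\rfloor/m\rfloor=\lfloor Np/m\rfloor$, the law of $\lfloor\mathbf n/m\rfloor$ under $P_\pi$ is within $o(1)$ in total variation of the law of $\mathbf n$ under $P_{\pi_m}$.

The counts $\lfloor\mathbf n/m\rfloor$ and $m\lfloor\mathbf n/m\rfloor$ have the same relative frequencies, so they give the same interval. The latter arises from $\mathbf n$ by moving fewer than $Km$ examples to another instance. Lemma 1 and dominated convergence therefore give

$$\limsup_N P_{\pi_m}\big(\sqrt N|I_N|>2C\big)\le2\varepsilon\qquad\text{for every }m.$$

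On the other hand, $\sigma^2(p/m)=m\,\sigma^2(p)$. Consider an interval of length at most $2C/\sqrt N$. By the Bernstein–von Mises theorem, its posterior probability under the prior $\pi_m$ is at most

$$\sup_{p\in\operatorname{supp}\pi}\kappa\Big(\frac{C}{\sqrt m\,\sigma(p)}\Big)+o_P(1).$$

For large $m$, the supremum is at most $\varepsilon$. Hence $\limsup_NP_{\pi_m}(\psi\in I_N)\le3\varepsilon<1-\alpha$. By Fatou's lemma, this contradicts validity. ∎
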